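# Consistency of *k*-means in one-dimensional space. A counterexample, a sharp factor of two, and the role of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kłopotek and Kłopotek (2021) state that *k*-means satisfies Kleinberg's consistency axiom on the real line. We show that this statement fails when a cluster is folded, and we determine what holds in its place. Let one-dimensional data be mapped into a Euclidean space of any dimension, so that distances within optimal clusters are multiplied by at most $\lambda\le 1$ and no other distance decreases. Then the old partition costs at most $\max\{1,2\lambda^2\}$ times the new optimum. This constant is best possible for every $\lambda$ and every $k\ge2$. In particular, an arbitrary Euclidean consistency transformation loses at most a factor of 2, and $1/\sqrt2$ is the exact threshold for preserving optimality. For transformations of the line without folds, we extend exact consistency from *k*-means to every convex loss. For $k\ge3$, convexity is also necessary.

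**Keywords** Cluster analysis · Consistency property · Approximate consistency · Convex loss · *k*-Means algorithm

## 1 Introduction

The consistency axiom of Kleinberg (2002) asks that a clustering should survive any change of the data that tightens the clusters and separates them further. We use it in Euclidean spaces. A data set assigns points to the elements of $S=\{1,\dots,n\}$, and $\Gamma$ denotes a partition of $S$ into $k$ non-empty clusters, $2\le k\le n$.

**Definition 1** Let $0<\lambda\le1$. A data set $y$ is a *$(\Gamma,\lambda)$-transformation* of a data set $x$ if

- $\|y_i-y_l\|\le\lambda\|x_i-x_l\|$ whenever $i,l$ lie in one cluster of $\Gamma$, and
- $\|y_i-y_l\|\ge\|x_i-x_l\|$ otherwise.

For $\lambda=1$ this is Kleinberg's *$\Gamma$-transformation*.

**Property 1** *A clustering function is consistent if, whenever it returns $\Gamma$ for $x$, it returns $\Gamma$ for every $\Gamma$-transformation of $x$.*

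Kłopotek and Kłopotek (2021) studied this property in fixed dimension, with the aim of generating test data whose correct clustering is known. They showed that *k*-means violates it in two or more dimensions. Their main positive result is the following.

**Claim 1** (Kłopotek & Kłopotek, 2021, Theorem 4) *If $x$ and $y$ are restricted to the real line, then $k$-means has Property 1.*

We correct and extend this result as follows.

- Claim 1 is false for every $k\ge2$. Its proof tacitly assumes that the order of the points within each cluster is kept (Theorem 1).
- Without any assumption on the order, and for $y$ of any dimension, $\Gamma$ stays within the factor $\max\{1,2\lambda^2\}$ of the optimum. This is our main result (Theorem 2), and Theorem 1 shows that it is sharp.
- With the order assumption, exact consistency holds for all convex losses, including that of *k*-median. For $k\ge3$ it holds for no other loss (Theorem 3).

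Section 2 fixes the notation. Section 3 examines the proof of Claim 1 and gives the counterexample. Section 4 states the sharp bound, and Section 5 treats general losses. Section 6 concludes and discusses related work. The longer proofs are in Appendix A.

## 2 *k*-Means algorithm

For $P\subseteq S$, let $\mu_y(P)$ be the gravity center of the points $y_i$, $i\in P$. Put $Q_y(\emptyset)=0$ and

$$Q_y(P)=\min_c\sum_{i\in P}\|y_i-c\|^2,\qquad Q_y(\Gamma)=\sum_{C\in\Gamma}Q_y(C).\tag{1}$$

Let $\mathrm{OPT}_k(y)$ be the least cost of a partition into $k$ clusters. It is also the least value of $\sum_i\min_{z\in Z}\|y_i-z\|^2$ over sets $Z$ of at most $k$ centers. As in Claim 1, *k*-means stands for exact minimization. If $C$ is the disjoint union of non-empty sets $P_1,\dots,P_m$, then

$$Q_y(C)=\sum_aQ_y(P_a)+\frac1{|C|}\sum_{a<b}|P_a||P_b|\,\|\mu_y(P_a)-\mu_y(P_b)\|^2.\tag{2}$$

From now on $x_1,\dots,x_n$ are distinct real numbers. The *hull* $H(P)$ is the smallest interval containing all $x_i$, $i\in P$. In an optimal partition the centers are distinct and every point belongs to a nearest center. The clusters of an optimal partition therefore have disjoint hulls.

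Let $\|y_i-y_l\|\le\lambda|x_i-x_l|$ on $P\cup P'$, where $P$ and $P'$ have disjoint hulls. All differences $x_i-x_l$ with $i\in P$, $l\in P'$ have the same sign, so averaging gives

$$\|\mu_y(P)-\mu_y(P')\|\le\lambda\,|\mu_x(P)-\mu_x(P')|.\tag{3}$$

Relations (2) and (3) underlie the argument of Kłopotek and Kłopotek (2021), and we use them as well.

## 3 The proof of Claim 1 and its folding deficiency

That proof intersects the clusters of $\Gamma$ with those of a partition that is optimal for $y$. It then argues that the gravity centers of two pieces of one cluster approach each other. However, the pieces are known to occupy disjoint intervals only *after* the transformation, whereas (3) needs this *before* it. The argument is therefore valid when the order within clusters is kept, as it is in the experiments of that paper. It does not cover a fold such as $v\mapsto-|v|$.

For example, take 100 points at $-1$, 1000 points at $0$, 100 points at $1$, and one point at $12$. The optimal 2-means partition $\Gamma$ isolates the last point. Moving the points at $1$ to $-1$ is a $\Gamma$-transformation, and Table 1 shows that $\Gamma$ ceases to be optimal.

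**Table 1** Costs to two decimals. Points are named by their original positions.

| Partition | Before | After |
|---|---|---|
| $\Gamma=\{-1,0,1\},\{12\}$ | **200.00** | 166.67 |
| $\{-1,0\},\{1,12\}$ | 210.71 | 258.24 |
| $\{-1\},\{0,1,12\}$ | 232.61 | 236.97 |
| $\{-1,1\},\{0,12\}$ | 343.86 | **143.86** |

Coincident points are not essential, and the loss can be made larger.

**Theorem 1** *For all $k\ge2$, $0<\lambda\le1$ and $\varepsilon>0$ there exist a data set $x$ with a unique optimal partition $\Gamma$ and a $(\Gamma,\lambda)$-transformation $y$, each consisting of distinct real numbers, such that*
$$Q_y(\Gamma)>(2\lambda^2-\varepsilon)\,\mathrm{OPT}_k(y).$$

*Proof* Let $k=2$. For a large integer $h$, put $q=h^2$ and $L=h+2$. Take $q$ points at each of $\pm1$, $N$ points at $0$, and one point at $L$. The partition $\Gamma$ that isolates $L$ costs $2q$. Cutting the sorted data between $-1$ and $0$, or between $0$ and $1$, costs respectively

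$$q+L^2-\frac{(q+L)^2}{N+q+1},\qquad \frac{qN}{q+N}+\frac{q(L-1)^2}{q+1}.$$

Both exceed $2q$ for large $N$, and hence so does the cost of a single cluster.

Now consider a cut that leaves on its left $j$ points of a group of coincident points. Its cost is a minimum, over two centers, of affine functions of $j$, so it is concave in $j$. It follows that every cut other than $\Gamma$ costs more than $2q$.

Apply $v\mapsto-\lambda|v|$ to the large cluster, and move $L$ to $L'=L+2(1-\lambda)$. This is a $(\Gamma,\lambda)$-transformation, because $L'+\lambda|v|\ge L-v$ for $|v|\le2$. Now $\Gamma$ costs $2\lambda^2qN/(N+2q)$. Grouping the images of $\pm1$ together, and $0$ with $L'$, costs less than $(h+4)^2$. The quotient exceeds $2\lambda^2-\varepsilon$ when first $h$ and then $N$ are chosen large.

Perturb the original large cluster slightly, so that the absolute values of its points are distinct, and apply the same map. All strict inequalities persist. Optimal partitions of distinct points are cuts, so $\Gamma$ is the unique optimum for $x$.

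For $k>2$, add $k-2$ points far to the right and far from each other, and translate them together with $L$. They form singleton clusters. □

## 4 The sharp bound for arbitrary transformations

Repeated folding and additional dimensions cannot do more damage than the single fold above.

**Theorem 2** *Let $\Gamma$ be an optimal $k$-means partition of one-dimensional data $x$. Let $y$ be a $(\Gamma,\lambda)$-transformation of $x$ in $\mathbb R^p$, for any $p$. Then*
$$Q_y(\Gamma)\le\max\{1,2\lambda^2\}\,\mathrm{OPT}_k(y).$$
*If $\lambda<1/\sqrt2$, then $\Gamma$ is the only optimal partition of $y$.*

The proof is given in Appendix A.2. It turns the $k$ optimal centers for $y$ into $2k$ points on the line, and splits these into two competitors of $\Gamma$ for the original data. Roughly speaking, each center needs one copy on either side of a cluster's gravity center. The main work is to save one of these copies in each cluster while still serving the points of the other clusters.

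Theorems 1 and 2 together give two exact constants.

**Corollary 1** *Fix $k\ge2$, and consider one-dimensional data with an optimal partition $\Gamma$. The supremum of $Q_y(\Gamma)/\mathrm{OPT}_k(y)$ over all such data and their Euclidean $\Gamma$-transformations with $\mathrm{OPT}_k(y)>0$ equals $2$. Euclidean $(\Gamma,\lambda)$-transformations always preserve the optimality of $\Gamma$ if and only if $\lambda\le1/\sqrt2$.*

## 5 Fold-free consistency

We now ask which objectives are exactly consistent once folds are excluded.

**Definition 2** A $\Gamma$-transformation $y$ consisting of distinct real numbers is *fold-free* if $x_i\mapsto y_i$ is monotone on each cluster. Clusters may be reflected and may change places.

A *loss* is a continuous, strictly increasing, unbounded function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. The *$g$-cost* is obtained by replacing $\|y_i-c\|^2$ with $g(|y_i-c|)$ in (1). This is Kleinberg's centroid objective, except that centers need not be data points. The loss $g(t)=t^2$ gives *k*-means, and $g(t)=t$ gives *k*-median.

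**Theorem 3** *Let $g$ be a loss, and let optimality refer to the $g$-cost.*

*(i) Suppose that $g$ is convex, $\Gamma$ is optimal for $x$, and $y$ is a fold-free $\Gamma$-transformation. Then $\Gamma$ is optimal for $y$, and every optimal partition of $y$ is optimal for $x$. In particular, a unique optimum remains unique.*

*(ii) Suppose that $g$ is not convex and $k\ge3$. Then some data set on the line has a unique optimal partition $\Gamma$ that loses optimality under an order-preserving $\Gamma$-transformation.*

The proof is given in Appendix A.3. The case of (i) with $g(t)=t^2$ and unchanged order is due to Kłopotek and Kłopotek (2021).

## 6 Conclusions

Even on the line, *k*-means is not consistent, but its inconsistency is bounded by exactly the factor 2. A generator of test data can keep a known one-dimensional optimum in either of two ways. It can stay on the line and avoid folds, which works for every convex loss. For *k*-means, it can instead apply any $(\Gamma,\lambda)$-transformation with $\lambda<1/\sqrt2$, into any dimension.

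Earlier positive results restrict the form of the transformation, the data, or the axiom. Gravitational and centric consistency (Kłopotek & Kłopotek, 2021, 2022, 2023) contract clusters linearly, or constrain the gravity centers of all pairs of disjoint subsets of a cluster. Kłopotek (2022) contracts a subset of a cluster towards its own gravity center. Dataset consistency (Kłopotek & Kłopotek, 2021) and the results of Kłopotek (2024) require wide gaps between clusters. Cohen-Addad et al. (2018) require consistency only when the appropriate number of clusters is unchanged.

Those results also apply to multidimensional original data, which Theorem 2 does not. On the other hand, Theorem 2 needs no gaps and no linearity. We leave open the sharp constant for original data in the plane, and the case $k=2$ of Theorem 3(ii).

## Appendix A: Proofs of selected theorems

### A.1 Representing a center by an interval

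**Lemma 1** *Let $\Pi$ be a partition of a subset of $S$ into blocks with disjoint hulls, and let $y$ be a $\Pi$-transformation of $x$ on that subset. For $z\in\mathbb R^p$, put $\rho_i=\|y_i-z\|$ and*
$$\alpha(z)=\min_i(x_i+\rho_i),\quad \beta(z)=\max\{\alpha(z),\max_i(x_i-\rho_i)\},\quad J(z)=[\alpha(z),\beta(z)].$$
*If $\alpha(z)=\beta(z)$, then $J(z)\subseteq[x_i-\rho_i,x_i+\rho_i]$ for all $i$. Otherwise both extrema are attained in one block $P_0$, we have $J(z)\subseteq H(P_0)$, and $J(z)\subseteq[x_i-\rho_i,x_i+\rho_i]$ for all $i\notin P_0$.*

*Proof* The first case is immediate. For $i,l$ in different blocks, we have $|x_i-x_l|\le\|y_i-y_l\|\le\rho_i+\rho_l$, so $x_l-\rho_l\le x_i+\rho_i$. Suppose that $\alpha(z)=x_a+\rho_a<x_b-\rho_b=\beta(z)$. Then $a$ and $b$ lie in one block $P_0$, and $J(z)\subseteq[x_a,x_b]$. For $i\notin P_0$, the same inequality gives $x_i-\rho_i\le\alpha(z)$ and $\beta(z)\le x_i+\rho_i$. □

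### A.2 Proof of Theorem 2

For the cost bound we may increase $\lambda$, so assume $1/\sqrt2\le\lambda\le1$. For a multiset $U$ of at least two reals, let $F_U(v)$ be the sum of the two smallest values of $(v-t)^2$, $t\in U$. Elements are always counted with multiplicity. We first treat a single cluster.

**Lemma 2** *Let $P\ne\emptyset$ satisfy $\|y_i-y_l\|\le\lambda|x_i-x_l|$ for $i,l\in P$. Let $z_1,\dots,z_m\in\mathbb R^p$, $m\ge1$, and reals $\alpha_j\le\beta_j$ satisfy*
$$\alpha_j\le x_i+\|y_i-z_j\|,\qquad\beta_j\ge x_i-\|y_i-z_j\|\qquad(i\in P).$$
*Put $r_i=\min_j\|y_i-z_j\|$. Then there is a multiset $U$ of $2m$ reals such that:*

*(a) for each $j$, at least two elements of $U$ are $\ge\alpha_j$, and at least two are $\le\beta_j$;*

*(b) $\displaystyle\sum_{i\in P}F_U(x_i)+\lambda^{-2}Q_y(P)\le2Q_x(P)+2\sum_{i\in P}r_i^2$.*

*Proof* Translate $x$ and all $\alpha_j,\beta_j$ so that $\mu_x(P)=0$.

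**Step 1: replacing runs by nodes.** Assign to each $i$ a center $z_j$ nearest to $y_i$. Divide $P$, in the order of $x$, into maximal runs with the same index $j$. The *node* of a run $R$ is the pair $(\xi,\eta)=(\mu_x(R),\mu_y(R))$, and its center is the center of $R$.

Voronoi cells are convex, so this center is nearest to $\eta$. Its distance from $\eta$ is denoted by $r$. Consecutive nodes have different center indices. By (3), any two nodes satisfy

$$\|\eta-\eta'\|\le\lambda|\xi-\xi'|.\tag{4}$$

Every convex combination $(\xi,\eta)$ of the pairs $(x_i,y_i)$, $i\in P$, satisfies

$$\alpha_j\le\xi+\|\eta-z_j\|,\qquad\beta_j\ge\xi-\|\eta-z_j\|.\tag{5}$$

Indeed, if $i$ is leftmost in $P$, then $\|\eta-y_i\|\le\xi-x_i$ by averaging, and so $\xi+\|\eta-z_j\|\ge x_i+\|y_i-z_j\|$. The second inequality follows in the same way from the rightmost point.

Given $w\in\mathbb R^p$, write $u=\|\eta-w\|$ for a node. Call a pair of reals $(t,t')$ *good* for that node if

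$$(\xi-t)^2+(\xi-t')^2+\lambda^{-2}u^2\le2\xi^2+2r^2.\tag{6}$$

Multiply (6) by $|R|$ and add the inequality $2Q_x(R)+\lambda^{-2}Q_y(R)\le2Q_x(R)+2Q_y(R)$. The result is

$$\sum_{i\in R}\big((x_i-t)^2+(x_i-t')^2+\lambda^{-2}\|y_i-w\|^2\big)\le\sum_{i\in R}(2x_i^2+2r_i^2).$$

Summing over runs, we see that it suffices to find $w$, and $U$ satisfying (a), such that $U$ contains a good pair for every node.

If there is only one node, then $\xi=0$. Take $w=\eta$, and for each $j$ take two copies of the point of $[\alpha_j,\beta_j]$ nearest to $0$. For the center of the node, this point lies in $[-r,r]$ by (5), so (6) holds.

**Step 2: choosing $w$.** Now let there be several nodes. Call those with $\xi\le0$ *left* and the others *right*. Both kinds occur. Choose $w$ so that $(0,w)$ lies on the segment joining the last left node to the first right node. By (4), every node has $u\le\lambda|\xi|$.

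Put $s_j=\|z_j-w\|$. Number the centers so that $z_1$ belongs to the last left node and $z_2$ to the first right node. Below we use only that $\xi\le0$ on the left and $\xi\ge0$ on the right. After reflecting the $x$-axis and the intervals $[\alpha_j,\beta_j]$ if necessary, we may therefore assume $s_1\le s_2$.

A node with center $z_j$ has $s_j\le u+r\le\lambda|\xi|+r$. By (4), the quantity $\lambda|\xi|+r$ does not decrease as we move outwards on either side. Hence

$$\lambda|\xi|+r\ge\begin{cases}\max\{s_j,s_1\}&\text{for a left node,}\\ \max\{s_j,s_2\}&\text{for a right node.}\end{cases}\tag{7}$$

We also have

$$\alpha_j\le s_j,\qquad\beta_j\ge-s_j,\qquad\beta_2\ge-s_1.\tag{8}$$

The first two inequalities are (5) at $(0,w)$. For the third, apply (5) at the first right node:
$$\beta_2\ge\xi-\|\eta-z_2\|\ge\xi-\|\eta-z_1\|\ge\xi-u-s_1\ge-s_1.$$

**Step 3: two kinds of good pairs.** For $0\le a\le\sigma$, put $\tau_a(\sigma)=a+(\sigma-a)/\lambda$. Note that $\tau_a(\sigma)\ge\sigma$.

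(G1) Any two numbers in $[\xi-r,\xi+r]$ form a good pair. This holds because $\lambda^{-2}u^2\le\xi^2$.

(G2) Let a right node have center $z_j$, and let $s_j\le\sigma\le\lambda|\xi|+r$ and $0\le a\le\sigma$. Then $(a,\tau_a(\sigma))$ is good. For a left node, the same conditions make $(-a,-\tau_a(\sigma))$ good.

By symmetry it suffices to prove (G2) for a right node. We first show that

$$u^2-r^2\le2\lambda\xi\sigma-\sigma^2.\tag{9}$$

- If $\sigma\ge\lambda\xi$, add the inequalities $(\sigma-\lambda\xi)^2\le r^2$ and $u^2\le\lambda^2\xi^2$.
- If $u\le\sigma\le\lambda\xi$, the right side of (9) is at least $\sigma^2\ge u^2$.
- If $\sigma\le u$, then $r\ge u-s_j\ge u-\sigma\ge0$. So $u^2-r^2\le2u\sigma-\sigma^2$, and $u\le\lambda\xi$ gives (9).

For the pair $(0,\sigma/\lambda)$, the left side of (6) equals
$$2\xi^2+\lambda^{-2}(u^2-2\lambda\xi\sigma+\sigma^2)\le2\xi^2+\lambda^{-2}r^2,$$
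so this pair is good. The pair $(\sigma,\sigma)$ is also good, since
$$\lambda^{-2}u^2-2r^2\le2(u^2-r^2)\le2(2\xi\sigma-\sigma^2).$$
Good pairs form a convex set, and $(a,\tau_a(\sigma))$ lies on the segment between these two pairs. This proves (G2).

**Step 4: constructing $U$.** Let $A=\max\{\alpha_1,\alpha_2\}$ and $B=\min\{\beta_1,\beta_2\}$. By (8), $A\le s_2$ and $B\ge-s_1$. If $A\le0$, put $a=b=0$. If $A>0$, put $a=A$ and $b=\max\{0,-B\}$. In both cases $0\le a\le s_2$ and $0\le b\le s_1$. Define

$$t_j^+=\tau_a(\max\{s_j,s_2\}),\qquad t_j^-=-\tau_b(\max\{s_j,s_1\}).$$

In particular, $t_1^+=t_2^+$. A node with center $z_j$ has the following good pairs.

| Node | Always good | Also good |
|---|---|---|
| right | $(a,t_j^+)$ | $(a,\beta_j)$, if $\beta_j<0$ |
| left | $(-b,t_j^-)$ | $(-b,\alpha_j)$, if $\alpha_j>0$ |

The middle column follows from (7) and (G2). The last column follows from (G1). Indeed, for a right node with $\beta_j<0$, relations (5) and (7) give $\xi-r\le\beta_j<0\le a\le s_2\le\xi+r$. For a left node with $\alpha_j>0$, they give $\xi-r\le-s_1\le-b\le0<\alpha_j\le\xi+r$.

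For the centers $z_1,z_2$ together, put four elements into $U$:

- If $A\le0$, take $t_1^-,\ t_2^-,\ 0,\ t_2^+$.
- If $A>0$, write $\{1,2\}=\{j',j''\}$ with $\alpha_{j'}=A$, and take $t_{j''}^-,\ -b,\ a,\ t_2^+$.

For each $j\ge3$, put in two elements. The first is $\alpha_j$ if $\alpha_j>0$, and $t_j^-$ otherwise. The second is $\beta_j$ if $\beta_j<0$, and $t_j^+$ otherwise.

Every node now has a good pair in $U$:

- A node with center $z_j$, $j\ge3$, uses one of the two elements for $j$, together with $a$ or $-b$.
- A right node with center $z_1$ or $z_2$ uses $(a,t_2^+)$.
- A left node with center $z_j$, $j\le2$, uses $(-b,t_j^-)$, except when $A>0$ and $j=j'$. In that case it uses $(-b,a)=(-b,\alpha_j)$.

It remains to check (a). In either list of four elements, the first two are at most $\min\{0,B\}$ and the last two are at least $\max\{0,A\}$. This settles $j=1,2$, as well as every requirement with $\alpha_j\le0$ or with $\beta_j\ge0$. If $j\ge3$ and $\alpha_j>0$, then $U$ contains $\alpha_j$ and $t_j^+\ge s_j\ge\alpha_j$. If $j\ge3$ and $\beta_j<0$, then $U$ contains $\beta_j$ and $t_j^-\le-s_j\le\beta_j$. □

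*Proof of Theorem 2* Let $z_1,\dots,z_k$ be optimal centers for $y$, and put $r_i=\min_j\|y_i-z_j\|$. Form the intervals $J(z_j)$ of Lemma 1 with $\Pi=\Gamma$. Say that $z_j$ is *attached* to $C\in\Gamma$ if $J(z_j)\subseteq H(C)$. A center is attached to at most one cluster. The interval of an unattached center is a single point.

For $C\in\Gamma$, define
$$C^+=\{i\in C: J(z_j)\subseteq(\max H(C),\,x_i+r_i]\text{ for some }j\},$$
$$C^-=\{i\in C: J(z_j)\subseteq[x_i-r_i,\,\min H(C))\text{ for some }j\},$$
and $P_C=C\setminus(C^+\cup C^-)$. On $C$ we have $|r_i-r_l|\le|x_i-x_l|$, so both $x_i+r_i$ and $x_i-r_i$ are non-decreasing in $x_i$. Thus $C^+$ is a final segment of $C$ and $C^-$ is an initial segment. The set $P_C$ therefore consists of consecutive points.

If $i\in P_C$, every center $z_j$ nearest to $y_i$ is attached to $C$. Otherwise $J(z_j)$ would be disjoint from $H(C)$ and, by Lemma 1, contained in $[x_i-r_i,x_i+r_i]$. This would place $i$ in $C^+\cup C^-$.

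If $P_C\ne\emptyset$, apply Lemma 2 to $P_C$, the centers attached to $C$, and their intervals. Project the resulting elements onto $H(C)$, and call the projected multiset $U_C$. Projection preserves (a) and (b), since the intervals and the data points lie in $H(C)$. If $P_C=\emptyset$, let $U_C$ consist of two copies of $\alpha(z_j)$ for each attached center. Then (a) holds as well.

Let $U$ be the union of all $U_C$, together with two copies of $\alpha(z_j)$ for each unattached center. It has $2k$ elements.

Let $i\in C^+$, as witnessed by $z_j$. Then $U$ has two elements in $(x_i,x_i+r_i]$. This is clear if $z_j$ is unattached. Otherwise $z_j$ is attached to a cluster $C'$ to the right of $C$, and (a) provides two elements of $U_{C'}\subseteq H(C')$ that are at most $\beta(z_j)$. The set $C^-$ is handled symmetrically. Hence

$$F_U(x_i)\le2r_i^2\qquad(i\in C\setminus P_C).\tag{10}$$

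Apply (2) and (3) to the division of $C$ into $P_C$ (if non-empty) and singletons. This gives

$$\lambda^{-2}\big(Q_y(C)-Q_y(P_C)\big)\le Q_x(C)-Q_x(P_C)\le2\big(Q_x(C)-Q_x(P_C)\big).\tag{11}$$

Enlarging a multiset cannot increase $F$. Adding (b), (10) and (11) over all clusters, we obtain

$$\sum_{i\in S}F_U(x_i)+\lambda^{-2}Q_y(\Gamma)\le2Q_x(\Gamma)+2\,\mathrm{OPT}_k(y).\tag{12}$$

Sort $U$ and deal its elements alternately into two sets of at most $k$ centers. Such interleaving is a standard device for location problems on a line; compare Denardo et al. (1982). The two elements of $U$ nearest to a given point can be chosen consecutive, so each set receives one of them. Consequently
$$\sum_{i\in S}F_U(x_i)\ge2\,\mathrm{OPT}_k(x)=2Q_x(\Gamma),$$
and (12) yields $Q_y(\Gamma)\le2\lambda^2\,\mathrm{OPT}_k(y)$.

Finally, let $\lambda<1/\sqrt2$, and suppose that $\Delta\ne\Gamma$ is also optimal for $y$. Both partitions have $k$ clusters, so some $D\in\Delta$ contains a non-empty proper part of a cluster of $\Gamma$. Form $y'$ by appending to $y$ a coordinate equal to $\varepsilon$ on $D$ and to $0$ elsewhere. For small $\varepsilon>0$, this is a $(\Gamma,1/\sqrt2)$-transformation of $x$. But $Q_{y'}(\Delta)=Q_y(\Delta)=Q_y(\Gamma)<Q_{y'}(\Gamma)$, which contradicts the bound just proved. □

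### A.3 Proof of Theorem 3

Here $Q$ and $\mathrm{OPT}$ refer to the $g$-cost. Since $g$ is strictly increasing, an optimal center of a set lies between its extreme points. As in Section 2, optimal clusters occupy disjoint intervals.

*Proof of (i)* The function $G(v)=g(|v|)$ is convex, so

$$G(v)-G(v-t)\le G(v')-G(v'-t)\quad\text{whenever }(v'-v)\,t\ge0.\tag{13}$$

Let $\Delta$ be optimal for $y$. Following Kłopotek and Kłopotek (2021), consider the non-empty *pieces* $P=C\cap D$, where $C\in\Gamma$ and $D\in\Delta$. We show that

$$Q_y(C)-\sum_{P\subseteq C}Q_y(P)\le Q_x(C)-\sum_{P\subseteq C}Q_x(P),\tag{14}$$

$$Q_x(D)-\sum_{P\subseteq D}Q_x(P)\le Q_y(D)-\sum_{P\subseteq D}Q_y(P).\tag{15}$$

Summing these over all $C$ and $D$ gives $Q_y(\Delta)-Q_y(\Gamma)\ge Q_x(\Delta)-Q_x(\Gamma)\ge0$. Since $\Delta$ is optimal for $y$, both differences vanish, and (i) follows.

To prove (14), reflect $y$ if necessary so that it increases on $C$. Translate $x$ so that $0$ is an optimal center of $C$. Choose an optimal $y$-center for each piece, and let $z(i)$ be the center of the piece containing $i$. Both $z(i)$ and $\delta_i=x_i-y_i$ are non-decreasing in $x_i$.

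It follows that the closed intervals with endpoints $\delta_i$ and $-z(i)$ intersect pairwise. Hence they have a common point $\kappa$, and $(\delta_i-\kappa)(z(i)+\kappa)\ge0$ for all $i\in C$. By (13),
$$G(y_i+\kappa)-G(y_i-z(i))\le G(x_i)-G(x_i-z(i)-\kappa).$$
Summing over $C$ gives (14).

To prove (15), let $z$ be an optimal $y$-center of $D$, and let $c_P$ be an optimal $x$-center of each piece $P\subseteq D$. It suffices to find $t$ and points $w_P$ with

$$G(x_i-t)+G(y_i-w_P)\le G(y_i-z)+G(x_i-c_P)\qquad(i\in P).\tag{16}$$

Apply Lemma 1 to $z$ and the partition of $D$ into pieces. If $J(z)$ is a point, let $t$ be that point. Otherwise let $t$ be the point of $J(z)$ nearest to $c=c_{P_0}$.

On every piece other than the exceptional piece $P_0$, we have $|x_i-t|\le|y_i-z|$. Linear interpolation of $x_i\mapsto y_i$ at $c_P$ provides $w_P$ with $|y_i-w_P|\le|x_i-c_P|$ on $P$. So (16) holds on these pieces.

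On $P_0$, take $w_{P_0}=z$ if $t=c$. Otherwise we may assume, by symmetry, that $c<t=\alpha(z)$. The quantity $x_i+|y_i-z|$ is non-decreasing on $P_0$, so it equals $t$ at the leftmost index $l$ of $P_0$. Reflect $y$ and $z$ if necessary so that $z\ge y_l$. Then
$$y_i-z=(y_i-y_l)-(t-x_l)\le x_i-t\qquad(i\in P_0).$$
Put $w_{P_0}=z-(t-c)$, so that $y_i-w_{P_0}\le x_i-c$. Applying (13) to these two numbers, with increment $t-c>0$, gives (16). □

*Proof of (ii)* Since $g$ is continuous and not convex, there are $d,h>0$ with

$$g(d+2h)-g(d+h)<g(d+h)-g(d).\tag{17}$$

For $e>h$, let $X_e$ consist of $N$ points at $0$, $M$ points at $h$, and one point at $e$. Put $\gamma(e)=\mathrm{OPT}_1(X_e)-\mathrm{OPT}_2(X_e)$.

The centers $0$ and $h$ cost $g(e-h)$. As $\min\{M,N\}\to\infty$, any two centers of at most this cost must approach $0$ and $h$. Hence $\mathrm{OPT}_2(X_e)\to g(e-h)$. Similarly, for fixed $M$ and $N\to\infty$, we have $\mathrm{OPT}_1(X_e)\to Mg(h)+g(e)$.

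By (17), we can choose first $M$, then $N$, and then $\theta>0$ so that
$$\gamma(d+2h)<\theta<\gamma(d+h).$$
These inequalities persist when the coincident points are slightly separated, in the same way in both sets.

To the right of $X_{d+2h}$, place a pair of points whose cost as one cluster is $\theta$, and $k-3$ further single points. Such a pair exists because $g$ is continuous and unbounded. Put these $k-1$ groups so far apart that any cluster meeting two of them costs more than $\mathrm{OPT}_1(X_{d+2h})$.

A partition into $k$ clusters that does not mix groups splits either the pair or $X_{d+2h}$ in two. Since $\gamma(d+2h)<\theta$, the unique optimum $\Gamma$ splits the pair.

Now move the point $d+2h$ to $d+h$, and leave all other points fixed. This is an order-preserving $\Gamma$-transformation. Since $\gamma(d+h)>\theta$, it is now strictly cheaper to keep the pair together and split $X_{d+h}$. □
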